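\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\x}{\mathbf x}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{Double scaling limits of interacting random matrices and minimal $(2m,1)$ models: the merging of two cuts in multi-trace and weakly coupled models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convergent Hermitian matrix models, with a norm cutoff, whose action is a smooth nonlinear function of the spectral measures, at a point where two cuts merge with degeneracy $2m$. We assume that the energy has a unique minimizer, that its Hessian is nondegenerate, and that each limiting density is one-cut and regular apart from at most one such point. For every $m\ge1$ we prove that the rescaled correlation functions converge to the determinantal formulae of the Painlev\'e II hierarchy, at a time given by an explicit linear equation. This carries a theorem of Marchal and Cafasso from formal one-matrix models to multi-trace models and to several matrices with an arbitrary weak polynomial coupling. Nondegeneracy cannot be dropped. For a family of symmetric multi-trace models with a zero mode, we prove that the limit is instead a mixture of Painlev\'e II processes, and we compute the law of the random time.
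\end{abstract}

\tableofcontents

\section{Introduction}

When two intervals of eigenvalues of a large random matrix merge, the limiting density vanishes like $(x-x_*)^{2m}$. The local statistics are then expected to be those of the $(2m,1)$ minimal model, that is, of the Painlev\'e II hierarchy \cite{BlE}. Following Berg\`ere and Eynard \cite{BE1,BE2}, Marchal and Cafasso \cite{MC} showed this for the formal one-matrix model: order by order in the genus expansion, the rescaled correlation functions equal the determinantal formulae of the Lax pair. The formal theory was later extended to $(p,q)$ models in \cite{BBE}.

For convergent one-matrix models, the case $m=1$ was settled in \cite{BI,CK,CKV}. For general $m$, Claeys, Kuijlaars, Liechty and Wang \cite{CKLW} proved that a limiting kernel exists at the critical point and survives the addition of a small GUE matrix. See also \cite{DG} for a solvable two-matrix model and \cite{DDL} for singular edges. All these models are determinantal at finite $N$. For models with general interactions, local universality was proved by G\"otze, Kriecherbauer and Venker \cite{GV,KV} and by Figalli and Guionnet \cite{FG}, and the large $N$ expansion by Borot, Guionnet and Kozlowski \cite{BGK}. These works concern densities with no interior zero. At such a zero the linearized loop equation, on which \cite{BGK,FG} rest, is no longer invertible.

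In this article we treat interacting models at a merging point. Our hypotheses (H0)--(H3) are smoothness of the action, uniqueness of the minimizer, one-cut densities which are regular away from the merging point, and nondegeneracy of the Hessian.

Theorem \ref{main} states that under these hypotheses the true rescaled cumulants of the resolvents converge to the determinantal formulae of \cite{MC}. The interaction need not be small. It only changes the time of the hierarchy, and distinct matrices become independent at the local scale. Section \ref{several} applies this to several matrices with any weak polynomial coupling, and to a commutator model at every positive coupling. Theorem \ref{zero} shows that the conclusion can fail without (H3), and identifies the new limit in a family of examples. This is a rigorous instance of a mechanism predicted by Klebanov and Hashimoto \cite{KH} for critical double-trace couplings; see also \cite{AGLW} for unitary models.

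As in \cite{GV}, we compare with one-matrix models in an effective potential. The one-matrix asymptotics are obtained by the method of \cite{CK}, and we claim no novelty for that step. The comparison requires bounds with exact constants far outside the critical window, where the number of cuts is unknown. These are Proposition \ref{var}(b) and Lemma \ref{free}(a).

\section{Double scaling limit in interacting matrix models}

\subsection{Interacting models and equilibrium densities}

Fix $r,m\ge1$ and $\varrho>1$. Let $\mathcal P$ be the set of $r$-tuples of probability measures on $I=[-1,1]$, and let $T_j$ be the Chebyshev polynomials. For a tuple $\nu$ of signed measures of mass zero on $I$, put
\[
\|\nu\|^2=\sum_{k=1}^r\sum_{j\ge1}\varrho^{-2j}\nu_k(T_j)^2 ,
\]
and let $\Hc$ be the completion. This norm metrizes weak convergence on $\mathcal P$. The dual $\Hc^*$ consists of tuples of real functions $f_k=\sum_jf_{k,j}T_j$, modulo constants, with $\sum\varrho^{2j}f_{k,j}^2<\infty$. They are analytic in the ellipse $\Omega_\varrho=\{(w+w^{-1})/2:1\le|w|<\varrho\}$. We write $\nu(f)=\sum_k\nu_k(f_k)$, and $\hat\nu(z)=\int(z-x)^{-1}d\nu(x)$ for a single measure.

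Let $M_1,\dots,M_r$ be random $N\times N$ Hermitian matrices with eigenvalues $\lambda^k_i\in I$, and let $L_N\in\mathcal P$ be the tuple of their empirical measures. We assume that the eigenvalues have the law
\begin{equation}\label{model}
d\mathbb P_N\propto\exp\big(-N^2\F_N(L_N)+o(1)\big)\prod_k\prod_{i<j}(\lambda^k_i-\lambda^k_j)^2\,d\lambda ,
\end{equation}
with $o(1)$ uniform in $\lambda$. The one-matrix model corresponds to $r=1$ and a linear $\F_N$. Multi-trace models correspond to polynomials in the moments.

\begin{description}
\item[(H0)] $\F_N$ and $\F$ are twice differentiable on the convex set $\mathcal P$. Their first derivatives lie in $\Hc^*$. Their second derivatives are bounded symmetric maps $\Hc\to\Hc^*$, Lipschitz on $\mathcal P$ uniformly in $N$. Moreover $\F_N\to\F$ and $\F_N''\to\F''$ uniformly.
\item[(H1)] The energy $\mathcal E=\F+D$, where $D(L)=-\sum_k\iint\log|x-y|\,dL_k(x)dL_k(y)$, has a unique minimizer $\mu\in\mathcal P$.
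\end{description}

We put $V=\F'(\mu)$ and $A=\F''(\mu)$. The convex functional $\mathcal E_V(L)=L(V)+D(L)$ has the same first variation at $\mu$ as $\mathcal E$. Hence $\mu_k$ is the equilibrium measure on $I$ of the \emph{effective potential} $V_k$.

\subsection{Singular densities and the Hessian}

\begin{description}
\item[(H2)] Each $\mu_k$ has density $\rho_k(x)=\frac1{2\pi}h_k(x)\sqrt{(b_k-x)(x-a_k)}$ on an interval $[a_k,b_k]\subset(-1,1)$, with $h_k$ analytic. The Euler--Lagrange inequality is strict on $I\setminus[a_k,b_k]$. On $[a_k,b_k]$, either $h_k$ has no zero, or it has a single zero $x_k$, which is interior and of order $2m$.
\item[(H3)] $D(\nu)+\frac12A[\nu,\nu]>0$ for every nonzero tuple $\nu$ of signed measures of finite energy and mass zero with $\nu_k$ carried by $[a_k,b_k]$.
\end{description}

If $h_k$ has a zero we call $k$ \emph{singular}, and define $\gamma_k>0$ by
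\[
\pi\rho_k(x)\sim\gamma_k^{-2m-1}(x-x_k)^{2m}\qquad(x\to x_k).
\]

Let $\omega_k$ be the arcsine law of $[a_k,b_k]$. In the $k$-th component, and for $j\ge1$, consider the functions and measures
\[
e_{k,j}(x)=\frac2{\sqrt j}\,T_j\Big(\frac{2x-a_k-b_k}{b_k-a_k}\Big),\qquad \varepsilon_{k,j}=\frac j2\,e_{k,j}\,\omega_k .
\]
They are biorthogonal. For $\x\in\ell^2$ and $f\in\Hc^*$ put
\[
\iota\x=\sum\x_{k,j}\varepsilon_{k,j},\qquad \Cc f=\iota\iota^*f=\sum\varepsilon_{k,j}(f)\,\varepsilon_{k,j},\qquad \Sigma(f)=\sum\varepsilon_{k,j}(f)^2 .
\]
The Chebyshev expansion of $\log|x-y|$ gives $D(\iota\x)=\frac12|\x|^2$. It also shows that the two boundary values of the Stieltjes transform of $(\Cc f)_k$ add up to $-f_k'$ on $(a_k,b_k)$. Parseval's identity gives $\Sigma(f)\le\sum_k\sup_I|f_k'|^2$. Since $|T_j'|\le j^2$ on $I$, the map $\iota:\ell^2\to\Hc$ is Hilbert--Schmidt.

\begin{lemma}\label{coercive}
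Under (H3), $1+\iota^*A\iota\ge\kappa_0$ for some $\kappa_0\in(0,1]$, and $1+A\Cc$ is invertible on $\Hc^*$.
\end{lemma}

\begin{proof}
By (H3) for finitely supported $\x$, the operator $1+\iota^*A\iota$ is nonnegative. A null vector has the form $\x=\iota^*f$ with $f\in\Hc^*$, so its coordinates decay exponentially. Then $\iota\x$ is a measure of finite energy, and (H3) gives $\x=0$. The lower bound follows because $\iota^*A\iota$ is compact. Finally, $1+(A\iota)\iota^*$ is invertible whenever $1+\iota^*(A\iota)$ is.
\end{proof}

\subsection{The double scaling limit}

Put $\delta_N=N^{-2m/(2m+1)}$ and $\ell_k=\gamma_kN^{-1/(2m+1)}$. The double scaling assumption is
\begin{equation}\label{DS}
G_N:=\delta_N^{-1}\big(\F_N'(\mu)-V\big)\longrightarrow G\quad\text{in }\Hc^* .
\end{equation}
We define the dressed perturbation $U$ and, for singular $k$, the time $t_k$ by
\begin{equation}\label{time}
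U+A\Cc U=G,\qquad t_k=-\pi\gamma_k\,\frac{d(\Cc U)_k}{dx}(x_k).
\end{equation}
The rescaled eigenvalues are $(\lambda_i^k-x_k)/\ell_k$. For $\xi\notin\R$, the rescaled resolvent is
\[
S_k(\xi)=\ell_k\Big(\Tr\frac1{z-M_k}-\frac N2(V_k+\delta_NU_k)'(z)\Big),\qquad z=x_k+\ell_k\xi .
\]

\underline{Note}: For one matrix with potential $V/T$ and $T=1+s\delta_N$, we have $A=0$, $U=-sV$ and $\Cc V=\omega-\mu$. Hence $t=\gamma s/\sqrt{(b-x_1)(x_1-a)}$. After a dilation this is the model of \cite{MC}, for which the cutoff removes only an event of exponentially small probability.

\section{Correlation functions in the Lax pair representation of the $(2m,1)$ model}

\subsection{A solution of the Lax pair}

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and put
\[
\theta(\xi,t)=\frac{\xi^{2m+1}}{2m+1}+t\xi,\qquad \alpha=\frac\pi{4m+2}.
\]
Let $\Gamma_+=i+(e^{i\alpha}\R_+\cup e^{i(\pi-\alpha)}\R_+)$ and $\Gamma_-=\overline{\Gamma_+}$, both oriented from left to right. We look for a bounded matrix $X(\xi,t)$, analytic off these curves, with
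\[
X_+=X_-\mat10{e^{2i\theta}}1\text{ on }\Gamma_+,\qquad X_+=X_-\mat1{-e^{-2i\theta}}01\text{ on }\Gamma_-,
\]
and $X=1+X_1(t)/\xi+O(\xi^{-2})$ at infinity. This problem is known \cite{CCG}. We include a proof of solvability, in the spirit of the vanishing lemma of \cite{DKMVZ}.

\begin{proposition}\label{RH}
There is a unique solution for $t$ in a complex neighbourhood of $\R$. It is analytic in $t$, its expansion at infinity is locally uniform in $t$, and $X_1=O(e^{-2t})$ as $t\to+\infty$.
\end{proposition}

\begin{proof}
A row $(f_1,f_2)$ with limit $(c_1,c_2)$ at infinity has the required jumps if and only if
\[
f_1(\xi)=c_1+\int_{\Gamma_+}\frac{f_2e^{2i\theta}}{\eta-\xi}\frac{d\eta}{2\pi i},\qquad
f_2(\xi)=c_2-\int_{\Gamma_-}\frac{f_1e^{-2i\theta}}{\eta-\xi}\frac{d\eta}{2\pi i}.
\]
The curves are at positive distance, and $e^{\pm2i\theta}=O(e^{-c|\xi|^{2m+1}})$ near $\Gamma_\pm$. So this is an equation for the bounded continuous functions $(f_1|_{\Gamma_-},f_2|_{\Gamma_+})$, with a compact operator that is entire in $t$ and has norm $O(e^{-2t})$ as $t\to+\infty$. All the claims follow if the homogeneous equation has only the zero solution for real $t$.

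Let $c_1=c_2=0$, and let $H^2_\pm$ be the Hardy spaces of the two half-planes. Then $f_1\in H^2_-$ and $f_2\in H^2_+$. Put $f=f_1+f_2e^{2i\theta}$ on $\R$. Since $e^{\pm2i\theta}$ is bounded between $\R$ and $\Gamma_\pm$, the jump relations give $f\in H^2_+$ and $fe^{-2i\theta}\in H^2_-$. Therefore
\[
\|f\|_2^2=\langle f,f_1\rangle+\langle fe^{-2i\theta},f_2\rangle=0 .
\]
So $f_1=-f_2e^{2i\theta}$ between the two curves. The function $f_1$ is bounded and analytic in the half-plane below the line $e^{i\alpha}\R$, and it decays faster than exponentially on $e^{i\alpha}\R_+$. Hence it vanishes, and so does $f_2$.
\end{proof}

Uniqueness gives $X(\xi)=\sigma_1X(-\xi)\sigma_1=\sigma_1\overline{X(\bar\xi)}\sigma_1$ for real $t$. Thus $u=2i(X_1)_{12}=-2i(X_1)_{21}$ is real. The matrix $\Psi=Xe^{-i\theta\sigma_3}$ has constant jumps and determinant one, so Liouville's theorem gives
\begin{equation}\label{Lax}
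\partial_t\Psi=(-i\xi\sigma_3+u\sigma_1)\Psi,\qquad
\partial_\xi\Psi=-i\,\mathrm{Pol}\big((\xi^{2m}+t)X\sigma_3X^{-1}\big)\Psi ,
\end{equation}
where $\mathrm{Pol}$ is the polynomial part at infinity. This is the Flaschka--Newell pair of the $m$-th equation of the Painlev\'e II hierarchy \cite{CJM}. It is conjugate by a constant matrix to the $(2m,1)$ pair \cite[Section 4]{MC}. For $m=1$ the equation is $u''=2u^3+4tu$.

The $(1,1)$ entry of the first equation of \eqref{Lax}, at order $\xi^{-1}$, reads $2i(X_1)_{11}'=-u^2$. Hence
\begin{equation}\label{TW}
2i(X_1)_{11}=(\log F)',\qquad F(t):=\exp\Big(-\int_t^\infty(s-t)u(s)^2ds\Big).
\end{equation}
Up to a dilation of $t$, $F$ is the Tracy--Widom distribution function for $m=1$ and its higher order analogue \cite{CCG} for $m\ge2$.

\subsection{Kernels and determinantal formulae}

The restrictions of $\Psi$ to the regions above $\Gamma_+$ and below $\Gamma_-$ extend to entire functions $\Psi^{\rm up}$ and $\Psi^{\rm down}$. Put
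\[
\Phi=\mat\psi\phi{\tilde\psi}{\tilde\phi}=
\begin{cases}\Psi^{\rm up},&\Im\xi>0,\\ \Psi^{\rm down}(-i\sigma_2),&\Im\xi<0.\end{cases}
\]
This matrix solves \eqref{Lax}, and its first column is entire. The determinantal formulae of \cite{BE1,MC} are
\[
K(\xi_1,\xi_2)=\frac{\psi(\xi_1)\tilde\phi(\xi_2)-\tilde\psi(\xi_1)\phi(\xi_2)}{\xi_1-\xi_2},\qquad W_1=\psi'\tilde\phi-\tilde\psi'\phi,
\]
and, for $n\ge2$,
\begin{equation}\label{Wn}
W_n(\xi_1,\dots,\xi_n;t)=-\frac{\delta_{n,2}}{(\xi_1-\xi_2)^2}-(-1)^n\sum_{n\text{-cycles }\tau}\ \prod_{i=1}^nK(\xi_i,\xi_{\tau(i)}).
\end{equation}
On the real line we also use the kernel
\[
\mathsf K_t(x,y)=\frac{\psi(y)\tilde\psi(x)-\tilde\psi(y)\psi(x)}{2\pi i(x-y)} .
\]

\section{Determinantal formulae for interacting models}

\subsection{Two facts about one matrix}

In this subsection $r=1$. The one-matrix model with potential $V_N$ is \eqref{model} with $\F_N(L)=L(V_N)$ and no error term. The proofs are in Appendices \ref{appA} and \ref{appB}.

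\begin{proposition}\label{one}
Let $V$ satisfy (H2), and let $V_N=V+\delta_NU_N$ with $U_N\to U$ in $\Hc^*$.

(a) $\|\E L_N-\mu+\delta_N\Cc U_N\|=o(1/N)$.

(b) In the singular case, the cumulant of $S(\xi_1),\dots,S(\xi_n)$ tends to $W_n(\xi_1,\dots,\xi_n;t)$, with $t$ obtained from $U$ as in \eqref{time}. The correlation kernel of the rescaled eigenvalues tends locally uniformly to $\mathsf K_t$.
\end{proposition}

\begin{proposition}\label{var}
(a) For any continuous potential and any $f\in C^1(I)$, we have $\Var\Tr f(M)\le\sup_I|f'|^2$.

(b) Let $V$ satisfy (H2), and let $V_N\to V$ in $\Hc^*$ at an arbitrary rate. Then $\Var\Tr f(M)\to\Sigma(f)$ for every real polynomial $f$.
\end{proposition}

\subsection{Exponential moments of the fluctuations}

Assume (H0)--(H3) and \eqref{DS}. For large $N$ put
\[
A_N=\F_N''(\mu),\qquad U_N=(1+A_N\Cc)^{-1}G_N,\qquad V_N=V+\delta_NU_N .
\]
By Lemma \ref{coercive}, $U_N\to U$. Let $\mathbb Q_N$ be the product of the one-matrix models with potentials $V_{N,k}$. Until the end of this section, $\E$ is the expectation under $\mathbb Q_N$. Put
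\[
\bar L_N=\E L_N\in\mathcal P,\qquad \nu_N=N(L_N-\bar L_N).
\]
The second derivative of $s\mapsto\log\E e^{s\nu_N(f)}$ is a variance in another product of one-matrix models. So Proposition \ref{var}(a) gives
\begin{equation}\label{subG}
\E e^{\nu_N(f)}\le\exp\Big(\frac12\sum_k\sup_I|f_k'|^2\Big).
\end{equation}
In particular $\E\nu_{N,k}(T_j)^2\le j^4$, and $\nu_N$ is tight in $\Hc$.

\begin{lemma}\label{UI}
There are $p>1$ and $\epsilon,\eta>0$ such that
\[
\limsup_{N\to\infty}\E\Big[\exp\Big(-\frac p2A[\nu_N,\nu_N]+p\epsilon\|\nu_N\|^2\Big);\ \|\nu_N\|\le\eta N\Big]<\infty .
\]
\end{lemma}

\begin{proof}
For an integer $J$ let $\x=(\nu_N(e_{k,j}))_{k\le r,\,j\le J}$, and put
\[
\Xi^2=\sum_k\sum_{j>J}\varrho^{-2j}\nu_{N,k}(T_j)^2,\qquad \tau_J=r\sum_{j>J}j^4\varrho^{-2j}.
\]
The tuple $\nu_N-\iota\x$ annihilates polynomials of degree at most $J$, and $|(\iota\x)_k(T_j)|\le j^2|\x|$. Hence $d:=\|\nu_N-\iota\x\|\le\Xi+\sqrt{\tau_J}|\x|$. By Lemma \ref{coercive}, for $\epsilon$ small and all large $J$,
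\begin{align*}
-\tfrac12A[\nu_N,\nu_N]+\epsilon\|\nu_N\|^2&\le\tfrac12(1-\kappa_0)|\x|^2+C(\epsilon|\x|^2+|\x|d+d^2)\\
&\le\tfrac12(1-\kappa_0/2)|\x|^2+C_1\Xi^2 ,
\end{align*}
with $C_1$ independent of $J$. Choose $p>1$ with $c:=p^2(1-\kappa_0/2)<1$, and let $p'$ be the conjugate exponent. Fix $J$ so large that $pp'C_1\le1/(4\tau_J)$. By H\"older's inequality it suffices to bound
\[
\E e^{\Xi^2/(4\tau_J)}\quad\text{and}\quad\E\big[e^{c|\x|^2/2};\|\nu_N\|\le\eta N\big].
\]

Integrating \eqref{subG} against a Gaussian gives $\E\exp(\nu_{N,k}(T_j)^2/4j^4)\le\sqrt2$. By convexity, the first expectation is at most $\sqrt2$.

For the second, note that the Hessian of $\mathbf s\mapsto\log\E e^{\mathbf s\cdot\x}$ is the covariance matrix of $\x$ for the potentials $V_N-N^{-1}\sum\mathbf s_{k,j}e_{k,j}$. By Proposition \ref{var}(b), it tends to the identity whenever $N\to\infty$ and $\mathbf s/N\to0$. So for each $\epsilon'>0$ there is $\eta'>0$ such that, for large $N$,
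\[
\log\E e^{\mathbf s\cdot\x}\le\tfrac12(1+\epsilon')|\mathbf s|^2\qquad(|\mathbf s|\le\eta'N).
\]
Chernoff's bound on a finite net of the unit sphere gives
\[
\mathbb Q_N(|\x|>y)\le C\exp\Big(-\frac{(1-\epsilon')^2y^2}{2(1+\epsilon')}\Big)\qquad(0\le y\le\eta'N).
\]
Choose $\epsilon'$ with $(1-\epsilon')^2>c(1+\epsilon')$. Then choose $\eta$ such that $\|\nu_N\|\le\eta N$ implies $|\x|\le\eta'N$. Integrating the tail bound finishes the proof.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Assume (H0)--(H3) and \eqref{DS}, and define the $t_k$ by \eqref{time}. Under $\mathbb P_N$ the following hold as $N\to\infty$.

(i) For singular indices $k_1,\dots,k_n$ and $\xi_1,\dots,\xi_n\notin\R$, the joint cumulant satisfies
\[
\big\langle S_{k_1}(\xi_1)\cdots S_{k_n}(\xi_n)\big\rangle_c\longrightarrow
\begin{cases}W_n(\xi_1,\dots,\xi_n;t_k)&\text{if all }k_i=k,\\0&\text{otherwise.}\end{cases}
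\]

(ii) The joint correlation measures of the rescaled eigenvalues of the singular matrices converge vaguely to those of independent determinantal processes with kernels $\mathsf K_{t_k}$.
\end{theorem}

\begin{proof}
Let $P_N$ be a fixed polynomial in finitely many variables $S_k(\xi)$ and $\sum_i\chi((\lambda^k_i-x_k)/\ell_k)$, with $\chi\in C_c(\R)$. Then $|P_N|\le N^C$. By Proposition \ref{one}(b), $\E P_N$ tends to the value $P_*$ predicted by the theorem. All moments of $|P_N|$ are bounded under $\mathbb Q_N$, since $|P_N|^2$ is a polynomial of the same kind. We must show that $\E_{\mathbb P_N}P_N\to P_*$.

\emph{Step 1: the density.} Put $\mathcal I_N(L)=\F_N(L)-L(V_N)$. By (H0), Proposition \ref{one}(a) and $\delta_N^2=o(1/N)$,
\begin{align*}
\mathcal I_N'(\bar L_N)&=\delta_NG_N+A_N(\bar L_N-\mu)-\delta_NU_N+O(\delta_N^2)\\
&=\delta_N(G_N-A_N\Cc U_N-U_N)+o(1/N)=o(1/N).
\end{align*}
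We have $d\mathbb P_N/d\mathbb Q_N=e^{-H_N}/\E e^{-H_N}$, where $H_N=N^2(\mathcal I_N(L_N)-\mathcal I_N(\bar L_N))+o(1)$. Taylor's formula at $\bar L_N$ gives, with a uniform $o(1)$,
\begin{equation}\label{Taylor}
\big|H_N-\tfrac12A[\nu_N,\nu_N]\big|\le o(1)(1+\|\nu_N\|^2)+C\|\nu_N\|^3/N .
\end{equation}
Thus $H_N$ is tight under $\mathbb Q_N$, and $\liminf\E e^{-H_N}>0$.

Decrease $\eta$ in Lemma \ref{UI} so that $C\eta<\epsilon$, and let $\mathcal B_N=\{\|\nu_N\|\le\eta N\}$. Then $e^{-H_N}1_{\mathcal B_N}$ is bounded in $L^p(\mathbb Q_N)$. Under $\mathbb P_N$, the tuple $L_N$ satisfies a large deviation principle with speed $N^2$ and rate $\mathcal E-\min\mathcal E$, by \cite[Section 2.6]{AGZ} and Varadhan's lemma. So (H1) gives $\mathbb P_N(\mathcal B_N^c)\le e^{-cN^2}$. It remains to prove
\begin{equation}\label{goal}
\E\big[(P_N-P_*)e^{-H_N}1_{\mathcal B_N}\big]\to0 .
\end{equation}

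\emph{Step 2: decoupling of the two scales.} Pass to a subsequence along which $(P_N,\nu_N)$ converges in law under $\mathbb Q_N$, to $(P,\nu)$ say. Let $f$ be a tuple of real polynomials. Tilting $\mathbb Q_N$ by $e^{\nu_N(f)}$ replaces $U_N$ by $U_N-f/(N\delta_N)$, which has the same limit $U$. By Proposition \ref{one}(b) and \eqref{subG},
\[
\E\big[(P_N-P_*)e^{\nu_N(f)}\big]\to0 .
\]
These variables are bounded in $L^2$, so $\E[(P-P_*)e^{\nu(f)}]=0$ for every such $f$. Uniqueness of Laplace transforms gives $\E[P-P_*\mid\nu]=0$.

The variables in \eqref{goal} are uniformly integrable by Step 1 and H\"older's inequality. By \eqref{Taylor}, their expectation tends to $\E[(P-P_*)e^{-A[\nu,\nu]/2}]$, which is zero.
\end{proof}

\section{Several-matrix models}\label{several}

\subsection{Polynomial interactions at weak coupling}

Let $Q$ be a self-adjoint polynomial in $r$ noncommuting variables. Let $V^0\in\Hc^*$ and $s\in\R^r$. On Hermitian matrices of norm at most one, consider the density proportional to
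\begin{equation}\label{multi}
\exp\Big(-N\Tr\Big[\sum_k\frac{V^0_k(M_k)}{1+s_k\delta_N}+\mathsf g\,Q(M_1,\dots,M_r)\Big]\Big).
\end{equation}

We use the following result of Figalli and Guionnet \cite[Theorem 2.3 and Section 6]{FG}, which concerns only the angular integral. Fix a large constant $R\ge\varrho$. For small real $\mathsf g$, uniformly over Hermitian matrices of norm at most $R$ with spectral measures $L$,
\[
\log\int_{U(N)^r}e^{-\mathsf gN\Tr Q(O_1M_1O_1^*,\dots,O_rM_rO_r^*)}dO=\sum_{l=0}^2N^{2-l}\mathsf f_l(L)+O(1/N).
\]
The $\mathsf f_l$ are smooth for the norm $\max_{k,j}R^{-j}|\nu_k(x^j)|$, and their derivatives of each order are uniformly $O(\mathsf g)$.

\begin{corollary}
There is $\mathsf g_0>0$, depending only on $Q$ and $\varrho$, such that for $|\mathsf g|\le\mathsf g_0$ the conclusions of Theorem \ref{main} hold for \eqref{multi} whenever (H2) holds. Here $G_k=-s_kV_k^0$. Every $V\in\Hc^*$ whose equilibrium measures satisfy (H2) is the effective potential for some $V^0$.
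\end{corollary}

\begin{proof}
The monomial $x^j$ is a convex combination of $T_0,\dots,T_j$, so $|\nu_k(x^j)|\le\varrho^j\|\nu\|$. The bounds on the $\mathsf f_l$ therefore hold for our norm. Since $1/N=o(\delta_N)$, we obtain \eqref{model}, (H0) and \eqref{DS} with $\F(L)=L(V^0)-\mathsf f_0(L)$.

On $I$ we have $D(\nu)=\sum_{k,j}\frac2j\nu_k(T_j)^2\ge c\|\nu\|^2$. So $|\mathsf f_0''[\nu,\nu]|\le D(\nu)$ for small $\mathsf g$. This gives (H3), and also strict convexity of $\mathcal E$, hence (H1).

Finally, given $V$ with equilibrium measures $\mu$, take $V^0=V+\mathsf f_0'(\mu)$. Then $\F'(\mu)=V$, so $\mu$ minimizes the convex functional $\mathcal E$.
\end{proof}

Thus merging points of every order occur for every interaction $Q$ at weak coupling.

\subsection{A commutator model at arbitrary coupling}

Let $\mathsf g>0$ be arbitrary. For Hermitian $M$ and $B$ with $\|M\|\le1$, consider the weight
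\[
\exp\Big(-N\Tr\Big[\frac{V^0(M)}{1+s\delta_N}+\frac12B^2-\frac{\mathsf g}2[M,B]^2\Big]\Big).
\]
The Gaussian integral over $B$ gives \eqref{model} with $r=1$ and
\[
\F(L)=L(V^0)+\frac12\iint\log\big(1+\mathsf g(x-y)^2\big)dL(x)dL(y).
\]
The kernel is analytic near $I^2$, so (H0) and \eqref{DS} hold for $\varrho$ close to $1$. For nonzero $\nu$ of mass zero,
\[
D(\nu)+\tfrac12\F''[\nu,\nu]=\int_0^\infty\big(1-e^{-w/\sqrt{\mathsf g}}\big)\Big|\int e^{iwx}d\nu(x)\Big|^2\frac{dw}w>0 .
\]
This gives (H1) and (H3). So Theorem \ref{main} applies to $M$ whenever (H2) holds. As above, every effective potential is attained by a suitable $V^0$.

\section{The double scaling limit with a zero mode}

Let $r=1$. Let $V\in\Hc^*$ be even and satisfy (H2), with support $[-b,b]$ and singular point $0$. For small $v$, let $\tilde\mu_v$ be the signed one-cut measure attached to $(1-v)V$ in Appendix \ref{signed}. Define $c_3$ by
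\[
\Lambda(v):=\int_0^v(\tilde\mu_{w}-\mu)(V)\,dw=\tfrac12\Sigma(V)v^2+c_3v^3+O(v^4).
\]
Fix $\kappa>0$, put $\Sigma_N=\Sigma(V)+2\kappa\ell^2/b^2$, and consider the multi-trace action
\begin{equation}\label{KH}
\F_N(L)=L(V)-\frac{y^2}{2\Sigma_N}+\frac{c_3y^3}{\Sigma_N^3}+c_4y^4,\qquad y=(L-\mu)(V).
\end{equation}
It satisfies (H0), and $\F_N'(\mu)=V$. Here $A[\nu,\nu]=-\nu(V)^2/\Sigma(V)$, so the form in (H3) vanishes at $\nu=\Cc V$.

Let $\Lambda_N(v)=\log\E e^{N^2vy}$, where $y$ is evaluated at $L_N$ in the one-matrix model with potential $V$. The time attached to the potential $(1-v)V$ is $t=N\ell v/b$. The next lemma is proved in Appendix \ref{appC}.

\begin{lemma}\label{free}
(a) There are $v_0,C>0$ such that $\Lambda_N(v)-N^2\Lambda(v)\le C(1+|t|)$ for $|v|\le v_0$ and large $N$.

(b) For fixed $t$, $\Lambda_N(v)-N^2\Lambda(v)\to\log F(t)-\log F(0)$.
\end{lemma}

\begin{theorem}\label{zero}
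If $c_4$ is large enough, the model \eqref{KH} satisfies (H0), (H1), (H2) and \eqref{DS}. Its rescaled eigenvalues converge in law to the mixture of the determinantal processes with kernels $\mathsf K_t$, where $t$ has the law
\begin{equation}\label{mix}
\frac{F(t)e^{-\kappa t^2}dt}{\int_\R F(s)e^{-\kappa s^2}ds}.
\end{equation}
Conclusion (i) of Theorem \ref{main} is false for this model, whatever the value of the time.
\end{theorem}

\begin{proof}
Put $\mathsf p_N(v)=\frac12\Sigma_Nv^2+c_3v^3+c_4'v^4$ and $\mathsf p=\lim\mathsf p_N$. For $|v|\ge v_0$, \eqref{subG} and Proposition \ref{one}(a) give $\Lambda_N(v)\le CN^2v^2$. With Lemma \ref{free}(a), we can therefore fix $c_4'$ so large that $\mathsf p_N''\ge c>0$ and
\begin{equation}\label{dom}
\Lambda_N(v)-N^2\mathsf p_N(v)\le C(1+|t|)-\kappa t^2-N^2v^4\qquad(v\in\R).
\end{equation}
The Legendre transform of $\mathsf p_N$ is $\mathsf p_N^*(y)=y^2/(2\Sigma_N)-c_3y^3/\Sigma_N^3+O(y^4)$, uniformly on the bounded range of $y$. So for $c_4$ large,
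\begin{equation}\label{compare}
0\le\F_N(L)-L(V)+\mathsf p_N^*(y)\le Cy^4 .
\end{equation}

\emph{The minimizer.} Divide \eqref{dom} by $N^2$ and apply Varadhan's lemma. For all $L$ and $v$ this gives
\[
vy-\mathcal E_V(L)+\mathcal E_V(\mu)\le\mathsf p(v)-v^4 .
\]
Choose $v$ with $\mathsf p'(v)=y$. By \eqref{compare},
\[
\mathcal E(L)\ge\mathcal E_V(L)-vy+\mathsf p(v)\ge\mathcal E(\mu)+v^4 .
\]
A minimizer thus has $v=0$ and $y=0$, so it minimizes $\mathcal E_V$ and equals $\mu$. This proves (H1), hence also (H2) and \eqref{DS} with $G=0$.

\emph{The mixture.} Let $\mathbb M_N$ be the law of $(v,\lambda)\in\R\times I^N$ with density proportional to
\[
e^{N^2(vy-\mathsf p_N(v)-L_N(V))}\prod_{i<j}(\lambda_i-\lambda_j)^2 .
\]
Given $v$, this is the one-matrix model with potential $(1-v)V$. The density of $v$ is proportional to $e^{\Lambda_N(v)-N^2\mathsf p_N(v)}$. For fixed $t$ we have $N^2v^4=O(N^2\delta_N^4)\to0$. By Lemma \ref{free}(b), \eqref{dom} and dominated convergence, the law of $t$ tends to \eqref{mix} in total variation. Proposition \ref{one}(b) then gives the stated limit under $\mathbb M_N$.

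By Laplace's method, the density of $\mathbb P_N$ with respect to the $\lambda$-marginal of $\mathbb M_N$ is proportional to
\[
(1+o(1))\,(\mathsf p_N^*)''(y)^{-1/2}\exp\big(-N^2[\F_N(L_N)-L_N(V)+\mathsf p_N^*(y)]\big).
\]
This is bounded, by \eqref{compare}. Under $\mathbb M_N$ we have $y=O(\delta_N)$ in probability, by Propositions \ref{one}(a) and \ref{var}(a). So the expression tends in probability to a positive constant. The total variation distance between the two laws therefore tends to zero.

\emph{Failure of (i).} As $\xi\to+i\infty$, Proposition \ref{RH} gives, locally uniformly in $t$,
\[
iW_1(\xi;t)=\xi^{2m}+t+O(\xi^{-2}),\qquad W_2(\xi,\bar\xi;t)=O(\xi^{-2}).
\]
Since $V'(0)=0$, the centring of $S(\xi)$ for $(1-v)V$ differs from that for $V$ by $o(1)$ when $t$ is bounded. Apply Chebyshev's inequality conditionally on $t$. For large imaginary $\xi$ and $N\to\infty$, the variable $iS(\xi)-\xi^{2m}$ lies within $1/4$ of $[0,1]$ with probability at least $c$, and likewise for $[2,3]$. The constant $c>0$ does not depend on $\xi$. Hence $\liminf_N\langle S(\xi)S(\bar\xi)\rangle_c$ is bounded below as $\xi\to+i\infty$. It cannot equal $W_2(\xi,\bar\xi;t)$ for a fixed $t$.
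\end{proof}

\section{Conclusion and outlook}

Under (H0)--(H3), the determinantal formulae of the Painlev\'e II hierarchy give the double scaling limit of a $2m$-degenerate merging, whether or not the model is determinantal at finite $N$. The interaction enters through the linear equation \eqref{time}. In the models \eqref{KH}, where only (H3) fails, the time becomes random with law \eqref{mix}.

Our results concern the limits themselves, and we have not discussed their genus expansions. We have also left aside additional cuts, general zero modes, and general polynomial interactions at strong coupling. For the last of these, Theorem \ref{main} reduces the question to checking its hypotheses.

\appendix

\section{Asymptotics of the one-matrix model}\label{appA}

We prove Proposition \ref{one} by steepest descent \cite{DKMVZ}. The signed measure and the $z$-dependent time are taken from Claeys and Kuijlaars \cite{CK}.

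\subsection{The signed one-cut measure}\label{signed}

For $\tilde V$ near $V$, put $\mathsf r(z)=\sqrt{(z-\tilde a)(z-\tilde b)}\sim z$ and impose
\[
\oint\frac{\tilde V'(z)}{\mathsf r(z)}\frac{dz}{2\pi i}=0,\qquad\oint\frac{z\tilde V'(z)}{\mathsf r(z)}\frac{dz}{2\pi i}=2 .
\]
At $(V,a,b)$ the Jacobian in $(\tilde a,\tilde b)$ is $\frac14(b-a)h(a)h(b)\ne0$. So $\tilde a$, $\tilde b$ and
\[
\tilde h(z)=\oint\frac{\tilde V'(w)}{(w-z)\mathsf r(w)}\frac{dw}{2\pi i}
\]
depend analytically on $\tilde V$. The function $\frac12(\tilde V'-\tilde h\mathsf r)$ is the Stieltjes transform of a signed measure $\tilde\mu$ of mass one, with density $\tilde\rho=\frac1{2\pi}\tilde h|\mathsf r|$ on $[\tilde a,\tilde b]$.

Differentiate this Stieltjes transform at $V$ in the direction $f$. The result is $O(z^{-2})$ at infinity, has at most inverse square root singularities at $a$ and $b$, and has boundary values with sum $f'$. These properties characterize the transform of $-\Cc f$. Hence, for $\tilde V=V+f$,
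\begin{equation}\label{response}
\tilde\mu=\mu-\Cc f+O(\|f\|^2).
\end{equation}
This holds in $\Hc$, and also for the densities in a complex neighbourhood of any interior point.

\subsection{Parametrices}

Take $\tilde V=V_N$ and let $x_*$ be the singular point. If there is none, take any interior point, put $\gamma=1$, and omit the disc at $x_*$ below. Put
\[
g(z)=\int\log(z-x)\,d\tilde\mu(x),\qquad \varphi(z)=\pi N\int_{x_*}^z\tilde\rho,\qquad\beta=\varphi(\tilde b)\in\R .
\]
On $[\tilde a,\tilde b]$ we have $g_++g_--V_N=l$ for a constant $l$. Near this interval, $N(g-V_N/2-l/2)=\pm i(\beta-\varphi)$ for $\pm\Im z>0$.

Let $Y$ be the Fokas--Its--Kitaev matrix \cite{FIK} of degree $N$ for the weight $e^{-NV_N}$ on $I$. Put $\hat Y=e^{-Nl\sigma_3/2}Ye^{-NV_N\sigma_3/2}$. Open one lens around $[\tilde a,\tilde b]$, and define
\[
\Theta=\hat Ye^{-N(g-V_N/2-l/2)\sigma_3}\mat10{\mp e^{\pm2i(\varphi-\beta)}}1
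\]
in its upper and lower halves. Outside the lens omit the last factor. Then $\Theta\to1$ at infinity. Its jumps on $[\tilde a,\tilde b]$, on the two lips, and on the rest of $I$ are respectively
\[
i\sigma_2,\qquad \mat10{e^{\pm2i(\varphi-\beta)}}1,\qquad\mat1{e^{N(g_++g_--V_N-l)}}01 .
\]

The outer parametrix is $P_\infty=((z-\tilde b)/(z-\tilde a))^{\sigma_2/4}$. In small fixed discs at $a$ and $b$ we use the Airy parametrices of \cite{DKMVZ}. They match $P_\infty$ up to $1+O(1/N)$, because $h(a)h(b)\neq0$.

In a small fixed disc at $x_*$, define a real conformal map $\zeta$ and an analytic function $t_N$ by
\[
\frac{\zeta(z)^{2m+1}}{2m+1}=\pi N\int_{x_*}^z\rho,\qquad t_N(z)\zeta(z)=\pi N\int_{x_*}^z(\tilde\rho-\rho).
\]
Then $\varphi=\theta(\zeta,t_N)$ and $\zeta'(x_*)=1/\ell$. By \eqref{response}, $t_N$ converges uniformly to an analytic function whose value at $x_*$ is $t$. For a small disc, its values lie in a compact subset of the domain in Proposition \ref{RH}.

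In this disc we take $\zeta^{-1}(\Gamma_\pm)$ as the lips. Let $\mathsf s=1$ for $\Im z>0$ and $\mathsf s=-i\sigma_2$ for $\Im z<0$. Put
\[
E=P_\infty\mathsf s^{-1}e^{i\beta\sigma_3},\qquad P=E\,X(\zeta,t_N)\,e^{-i\beta\sigma_3}\mathsf s .
\]
The matrix $E$ is analytic in the disc and uniformly bounded, since $\beta$ is real. The matrix $P$ has the jumps of $\Theta$. On the boundary circle,
\begin{equation}\label{match}
PP_\infty^{-1}=1+\zeta^{-1}EX_1(t_N)E^{-1}+O(\ell^2).
\end{equation}

Since $\rho>0$ on $(a,b)\setminus\{x_*\}$, the lips can be continued outside the three discs so that $\pm\Im\varphi\ge cN$ on them. By (H2), the jump on the rest of $I$ is also exponentially close to $1$ outside the discs. Let $R$ be $\Theta$ times the inverse of the parametrix. Small norm theory gives $R=1+O(\ell/(1+|z|))$ at a fixed distance from its jump contour.

\subsection{Proof of Proposition \ref{one}}

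At finite $N$, the cumulants of $\Tr(z-M)^{-1}-NV_N'(z)/2$ are given exactly by the determinantal formulae with $\hat Y$ in place of $\Phi$ \cite{BE1}. This also follows by differentiating the formula for ratios of characteristic polynomials in \cite{BS}. Likewise, the Christoffel--Darboux kernel is given by the formula for $\mathsf K_t$ with $\hat Y$ in place of $\Phi$.

(a) The matrix $P_\infty^{-1}P_\infty'$ is off-diagonal. So outside the lens and the discs,
\begin{equation}\label{mean}
\E\Tr(z-M)^{-1}-Ng'(z)=(P_\infty^{-1}R^{-1}R'P_\infty)_{11}=O(\ell).
\end{equation}
Keep all contours strictly inside $\Omega_{\sqrt\varrho}$. Integrate against $T_j$ on its boundary, where $|T_j|\le\varrho^{j/2}$. This gives $\|\E L_N-\tilde\mu\|=O(\ell/N)$, and \eqref{response} yields (a).

(b) In the disc at $x_*$, the definitions give
\[
\hat Y(z)=R(z)E(z)\,\Phi(\zeta(z),t_N(z)),
\]
first outside the lens and then in both half-discs by analytic continuation. The matrix $RE$ is analytic, has determinant one, and is uniformly bounded near $x_*$. Therefore
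\[
\hat Y(x_*+\ell\xi')^{-1}\hat Y(x_*+\ell\xi)\longrightarrow\Phi(\xi',t)^{-1}\Phi(\xi,t)
\]
locally uniformly up to the real axis, together with all derivatives. The formulae for $K$, $W_n$ and $\mathsf K_t$ involve only this product. Convergence at coinciding arguments follows from Cauchy's formula. Finally, replacing $U_N$ by $U$ in the centring changes $S(\xi)$ by $o(1)$, since $N\ell\delta_N=\gamma$. \qed

\section{Variances near a critical potential}\label{appB}

We prove Proposition \ref{var}. Let $p_n$ be the orthonormal polynomials for $e^{-NV_N}$ on $I$. Let $\mathsf J$ be their Jacobi matrix, with $xp_n=\alpha_{n+1}p_{n+1}+\beta_np_n+\alpha_np_{n-1}$. Then $\|\mathsf J\|\le1$.

(a) This is the classical argument of Pastur and Shcherbina \cite{PS}. With $K_N$ the Christoffel--Darboux kernel,
\[
\Var\Tr f(M)=\frac12\iint|f(x)-f(y)|^2K_N(x,y)^2dx\,dy\le\alpha_N^2\sup_I|f'|^2 .
\]

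(b) We first show that the recurrence coefficients converge, which is an analogue of Rakhmanov's theorem. Fix an integer $j$ and let $n=N+j$. In the $n$-particle ensemble with weight $e^{-NV_N}$, put $s_n(z)=\sum_i(z-\lambda_i)^{-1}$. Integration by parts with the vector field $(1-\lambda^2)/(z-\lambda)$ gives the loop equation: the function
\[
(1-z^2)\big(\E s_n(z)^2-NV_N'(z)\E s_n(z)\big)
\]
extends analytically to $\Omega_\varrho$.

Locally uniformly off $I$, part (a) gives $\E s_n^2=(\E s_n)^2+O(1)$, and $N^{-1}\E s_n\to\hat\mu$. Moreover $\E s_{n+1}-\E s_n$ is the Stieltjes transform of the probability measure $p_n^2e^{-NV_N}dx$. Let $\varpi$ be a subsequential weak limit of these measures. Subtract the loop equations for $n+1$ and $n$, divide by $N$, and pass to the limit using the maximum principle. Since $V'-2\hat\mu=h\mathsf r$, with $\mathsf r=\sqrt{(z-a)(z-b)}$, we find that
\[
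(1-z^2)h(z)\mathsf r(z)\hat\varpi(z)\quad\text{extends analytically to }\Omega_\varrho .
\]
So $B=\mathsf r\hat\varpi$ is meromorphic in $\mathbb C$ and real on $\R$.

By the strict inequality in (H2), the probability of an eigenvalue at a fixed distance from $[a,b]$ is exponentially small \cite[Proposition 2.1]{BG}. Since $p_n^2e^{-NV_N}$ is at most the one-point density of $n+1$ particles, $\varpi$ is carried by $[a,b]$. The poles of $B$ therefore lie in $[a,b]$.

At any real $x$, the quantity $iw\,\hat\varpi(x+iw)$ tends to the finite real number $\varpi(\{x\})$ as $w\downarrow0$. This excludes poles of $B$ at $a$ and $b$, and multiple poles in $(a,b)$. It also excludes simple poles in $(a,b)$, because the residue of $B$ would be real while $\mathsf r_+(x)$ is imaginary. Hence $B$ is entire. It tends to $1$ at infinity, so $B=1$ and $\varpi$ is the arcsine law.

This holds for every $j$. Put $d=(b-a)/2$. The first moment gives $\beta_n\to(a+b)/2$. The second and fourth centred moments then give
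\[
\alpha_n^2+\alpha_{n+1}^2\to\frac{d^2}2,\qquad
(\alpha_n^2+\alpha_{n+1}^2)^2+\alpha_{n+1}^2\alpha_{n+2}^2+\alpha_{n-1}^2\alpha_n^2\to\frac{3d^4}8 .
\]
Any subsequential limit of $(\alpha_{N+j}^2)_j$ is thus $2$-periodic, and its two values have sum $d^2/2$ and product $d^4/16$. Hence $\alpha_{N+j}\to d/2$.

We conclude as in \cite{BD}. For a polynomial $f$, the variance $\sum_{i<N\le i'}f(\mathsf J)_{ii'}^2$ involves finitely many coefficients near the index $N$. If $f(\frac{a+b}2+d\cos\vartheta)=\sum_jf_j\cos j\vartheta$, it tends to $\frac14\sum_jjf_j^2=\Sigma(f)$. \qed

\section{The free energy across the transition}\label{appC}

We prove Lemma \ref{free}. For $q/n$ near $1$, let $\tilde\mu$, $\tilde b=-\tilde a$, $g$ and $l$ be attached to the potential $qV/n$. Throughout, $n$ and $q$ are comparable to $N$. Let $\mathsf h_j(q)$ be the squared norms of the monic orthogonal polynomials for $e^{-qV}$ on $I$. Put
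\[
\mathcal A(n,q)=-D(n\tilde\mu)-qn\tilde\mu(V),\qquad \mathsf e(n,q)=\sum_{j<n}\log\frac{\mathsf h_j(q)}{2\pi}-\mathcal A(n,q).
\]
The Euler--Lagrange equation gives $\partial_q\mathcal A=-n\tilde\mu(V)$ and $\partial_n\mathcal A=nl$. It also shows that $\partial_n(n\tilde\mu)$ is the arcsine law, so $\partial_n^2\mathcal A=2\log(\tilde b/2)$ and $\partial_n^3\mathcal A=O(1/n)$. The partition function is $n!\prod_{j<n}\mathsf h_j$. Therefore
\begin{align}
\Lambda_N(v)-N^2\Lambda(v)&=\mathsf e(N,N(1-v))-\mathsf e(N,N),\label{e0}\\
\partial_q\mathsf e(n,q)&=-n(\E L_n-\tilde\mu)(V),\label{eq}\\
\mathsf e(n+1,q)-\mathsf e(n,q)&=\log\frac{\mathsf h_n(q)}{\pi\tilde be^{nl}}+O(1/n).\label{en}
\end{align}

\subsection{The critical window}

Let $|q/n-1|\le s_0\delta_n$ with $s_0$ fixed. By compactness, the estimates of Appendix \ref{appA} are uniform there. So \eqref{eq} is $O(\ell)$ by \eqref{mean}. Also
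\[
\mathsf h_n=-2\pi i\lim_{z\to\infty} z^{n+1}Y_{12}(z)=\pi\tilde be^{nl}(1+O(\ell)),
\]
so \eqref{en} is $O(\ell)$.

To prove (b), take $n=N$. By \eqref{match}, outside the discs and away from the contour,
\[
R(z)=1+\frac\ell zE(0)X_1(t_N(0))E(0)^{-1}+O(\ell^2).
\]
We have $P_\infty(z)^{-1}E(0)=e^{w\sigma_2}e^{i\beta\sigma_3}$, where $e^{2w}=i\sqrt{(z+\tilde b)/(z-\tilde b)}$. Hence $\cosh2w=i\tilde b/\mathsf r(z)$ and $\sinh2w=iz/\mathsf r(z)$. Since $X_1$ is traceless, \eqref{mean} equals
\[
-\ell\Big(\frac{ib\,(X_1(t))_{11}}{z^2\mathsf r(z)}+\frac{c_N}{z\,\mathsf r(z)}\Big)+o(\ell),\qquad \mathsf r(z)=\sqrt{z^2-b^2},
\]
with $c_N$ bounded. Integrate against $V(z)dz/2\pi i$ on a symmetric contour. The second term gives an even integrand and contributes nothing. For the first, use $(\mathsf r/z)'=b^2/(z^2\mathsf r)$, $V'=2\hat\mu+h\mathsf r$ and $h(0)=0$:
\[
\oint\frac{V}{z^2\mathsf r}\frac{dz}{2\pi i}=-\frac1{b^2}\oint\frac{V'\mathsf r}z\frac{dz}{2\pi i}=-\frac2{b^2}.
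\]
Thus $N(\E L_N-\tilde\mu)(V)=2i(X_1)_{11}\ell/b+o(\ell)$. As $q=N-bt/\ell$, the $t$-derivative of \eqref{e0} tends to $2i(X_1)_{11}$, boundedly on compact sets. Now (b) follows from \eqref{TW}.

\subsection{Above the critical temperature}

Let $s_0\delta_N\le v\le v_0$, and apply the transformations of Appendix \ref{appA} to $(1-v)V$. By \eqref{response},
\[
t_N(z)=\frac{N\ell v}b\big(1+O(|z|+v)\big).
\]
If the disc and $v_0$ are small, then $|\arg t_N|\le\alpha/2$ and $|t_N|\ge cs_0$. On $\Gamma_+$ we have $|\zeta|\ge1$ and $\alpha\le\arg\zeta\le\pi-\alpha$. So on the lips inside the disc,
\[
|e^{\pm2i\varphi}|\le Ce^{-cs_0-c|\zeta|}.
\]
Fix $s_0$ large, and use $P_\infty$ in this disc in place of $P$. The jump of $R$, minus $1$, is then small in $L^\infty$, of size $O(\ell)$ in $L^1$, and of size $O(\ell^{1/2})$ in $L^2$. The Cauchy operators of the contours are uniformly bounded, so again $R=1+O(\ell)$ away from the contour. Thus \eqref{mean} holds, and \eqref{eq} is $O(\ell)$ for all $0\le v\le v_0$. Integrating in $q$ gives (a) for $v\ge0$.

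\subsection{Below the critical temperature}

We claim that, uniformly for $|q/n-1|\le v_0$,
\begin{equation}\label{lower}
\mathsf h_n(q)\ge\pi\tilde be^{nl}(1-C\ell).
\end{equation}
The proof is a duality argument of Szeg\H o type, which does not need $\tilde\mu\ge0$. The function $f=e^{-ng}(P_\infty)_{12}$ is analytic off $[-\tilde b,\tilde b]$ and behaves like $\frac{i\tilde b}2z^{-n-1}$ at infinity. Integrate it against the monic orthogonal polynomial of degree $n$ and collapse the contour. The Cauchy--Schwarz inequality gives
\[
(\pi\tilde b)^2\le\mathsf h_n(q)\int_{-\tilde b}^{\tilde b}|f_+-f_-|^2e^{qV}dx .
\]
With $x=\tilde b\cos\vartheta$ we have $|f_\pm|^2e^{qV}=e^{-nl}/(2\sin\vartheta)$. The two square terms thus contribute $\pi\tilde be^{-nl}$. The cross term has modulus at most
\[
\tilde be^{-nl}\Big|\int_0^\pi\exp\Big(i\vartheta+2\pi in\int_{\tilde b\cos\vartheta}^{\tilde b}\tilde\rho\Big)d\vartheta\Big| .
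\]
The $\vartheta$-derivative of the inner integral is proportional to $\tilde h(\tilde b\cos\vartheta)\sin^2\vartheta$. For $\tilde h=h$, its zeros have order at most $2m$. So $[0,\pi]$ splits into finitely many intervals, on each of which some derivative of the inner integral, of order between $1$ and $2m+1$, stays away from zero. This persists for small $v_0$. By van der Corput's lemma, the oscillatory integral is $O(n^{-1/(2m+1)})$. This proves \eqref{lower}.

Now let $-v_0\le v<0$, $q=N(1-v)$ and $n'=\lceil q\rceil$. By \eqref{en} and \eqref{lower},
\[
\mathsf e(N,q)\le\mathsf e(n',q)+C\ell(n'-N).
\]
Join $(N,N)$ to $(n',q)$ by a staircase on which the two coordinates differ by at most $1$. It lies in the critical window, where \eqref{eq} and \eqref{en} are $O(\ell)$. Hence $|\mathsf e(n',q)-\mathsf e(N,N)|\le C\ell(n'-N)$. Since $\ell(n'-N)\le b|t|+\ell$, this proves (a) for $v<0$. \qed

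\end{document}
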